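# Quantum Registers Lower the Cost of Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the quantum insertion-deletion channel of Leahy, Touchette and Yao, restricted to deletions, carries more classical information than the classical deletion channel. We show that it does, with vanishing error and without shared entanglement or randomness.

Suppose that a worst-case set containing a fraction $p$ of the registers survives, each register having dimension $d$. For $d\ge1/p$, the capacity per surviving register is $\log d-\frac13\log\frac1p\pm O(1)$. With classical symbols and $\log d\ge\log^2\frac1p$, it is $\log d-\log\frac1p\pm O(1)$. For $p=d^{-\alpha}$, the ratio of the two capacities tends to $2$ as $d\to\infty$ and then $\alpha\to\infty$. Finally, under independent deletions, qubits have strictly larger capacity than bits at every deletion probability in $(0,1)$. Our codes are random and use unentangled states, while our upper bounds allow entangled ones.

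## 1 Introduction

A deletion removes a symbol and also hides where that symbol was. The first loss is the same as for an erasure. The second is the cost of synchronization. Leahy, Touchette and Yao [LTY19] introduced a quantum model of such errors and handled the second loss classically, by attaching the synchronization strings of Haeupler and Shahrasbi [HS17] to the registers. Their model has a distinctive feature: the surviving positions are arbitrary, but cannot depend on the contents of the registers. This lets us ask whether synchronization is really a classical problem. *If the message is classical, can quantum registers be synchronized more cheaply than classical symbols?* For erasures there is nothing to gain, since qubits and bits have the same capacity [BDS97].

The classical problem has a long history. For independent deletions, Dobrushin [Dob67] proved a coding theorem, Diggavi and Grossglauser [DG01] gave the basic random coding bound, and the binary capacity has recently been located to within a hundredth of a bit [Pap26]. Guruswami and Li [GL18] studied worst-case patterns chosen without seeing the codeword, and obtained positive rate for every deletion fraction below one. Work on quantum deletions has concentrated on protecting quantum data (see, e.g., [Ouy21, NSN26, EAB26]). The closest results to ours are the advantages of quantum encodings when carriers are permuted, due to von Korff and Kempe [vKK04] and Diebra et al. [DGH+26]. In those models no carrier is lost. We know of no earlier rate over a quantum deletion channel that exceeds the capacity of its classical counterpart.

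In this paper, we give three such results, all for deletions without insertions.

- For worst-case patterns and large alphabets, quantum registers cut the cost of synchronization to one third, up to an additive constant, and no encoding does better (Theorem 3.3).
- For worst-case patterns with survival fraction $d^{-\alpha}$, they double the capacity in the limit of large $d$ and then large $\alpha$ (Theorem 4.1).
- For independent deletions, qubits beat bits at every deletion probability in $(0,1)$ (Theorem 5.1).

The source of the advantage is that redundancy need not be wasted. Repeating a letter helps Bob synchronize, but $N$ copies of a letter carry only $\log d$ bits. In contrast, $N$ copies of an unknown vector span a space of dimension $\binom{d+N-1}{N}$.

**Organization.** Section 2 collects known facts. Section 3 defines the capacities and proves the one-third law. Section 4 treats very high deletion rates, and Section 5 treats qubits.

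## 2 Preliminaries

Logarithms are binary. We write $x_+=\max(x,0)$ and $\log^+x=(\log x)_+$, and $H$ denotes entropy. The Holevo quantity of an ensemble is the entropy of its average minus its average entropy. We use the Holevo bound, the Fano and Fannes inequalities, typical subspaces and strong subadditivity [Wil13]. The last includes weak monotonicity, $H(A|E)+H(A|E')\ge0$.

**Fact 2.1** (Schur–Weyl duality; see [Har05, Mac95]). Under $U(d)\times S_r$ we have $(\mathbb C^d)^{\otimes r}=\bigoplus_\lambda Q_\lambda\otimes P_\lambda$, summed over the at most $2^r$ partitions of $r$ with at most $d$ rows. The dimensions $f_\lambda=\dim P_\lambda$ and $q_\lambda(d)=\dim Q_\lambda$ satisfy
$$q_\lambda(d)=\frac{f_\lambda}{r!}\prod_{(i,j)\in\lambda}(d+j-i),\qquad \sum_\lambda q_\lambda(d)^2=\binom{d^2+r-1}{r}.$$

**Fact 2.2** [HN03]. If $0\le T\le I$ and $T'\ge0$, then $I-(T+T')^{-1/2}T(T+T')^{-1/2}\le2(I-T)+4T'$.

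**Fact 2.3** [LS09]. Let $\Phi,\Psi$ be channels with output dimension $d$ and $\|\Phi-\Psi\|_\diamond\le\epsilon\le1/2$. On any input, the output entropies of $\Phi^{\otimes m}$ and $\Psi^{\otimes m}$ differ by at most $m(4\epsilon\log d+2H_2(\epsilon))$, where $H_2$ is the binary entropy.

## 3 Classical messages over quantum deletion channels, and a first coding scheme

### 3.1 Definition of the capacities

For $S\subseteq[n]$, let $\mathcal N_S$ discard the registers outside $S$ and deliver the others in order, followed by end-of-transmission symbols. The maps with $|S|\ge pn$ are the insertion-free channels of [LTY19] with error fraction $1-p$.

**Definition 3.1** [Capacities]. A code consists of states $\rho_1,\dots,\rho_M$ on $(\mathbb C^d)^{\otimes n}$ and a decoding measurement. Its error is the largest failure probability over all messages and all $\mathcal N_S$ with $|S|\ge pn$. The capacity $C^{\rm qu}_d(p)$ is the supremum of $\liminf\frac1n\log M$ over sequences of codes whose error tends to zero. The capacity $C^{\rm cl}_d(p)$ is defined in the same way with the $\rho_i$ diagonal in the standard basis.

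Diagonal states are randomized classical encodings, so $C^{\rm cl}_d$ is the capacity of the oblivious model of [GL18]. We fix $p$ and $d$ before letting $n\to\infty$.

### 3.2 A coding lemma

Put $m=\lceil pn\rceil$ and $d'=\lfloor d/8\rfloor$. Bob may discard all but the first $m$ registers he receives, so for coding we may assume $|S|=m$.

Different patterns will produce very different outputs, and one decoder must handle them all. We describe a scheme by a random *key* and, given the key, a random product vector $\psi\in(\mathbb C^{d'})^{\otimes n}$. Let $\psi_S$ be the product of its factors in $S$, and let $\sigma_S$ be the mean of $|\psi_S\rangle\langle\psi_S|$ given the key.

**Lemma 3.2.** Suppose that the patterns are divided into at most $\Gamma$ classes. Suppose that, for every $\psi$, the outputs from the class of $S$ span a space of dimension at most $D_S$, where $D_S$ depends only on the key and the class. If
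$$\Gamma D_S\operatorname{Tr}\sigma_S^2\le2^{-Rm}$$
with probability $1-o(1)$ over the key, uniformly in $S$, then $C^{\rm qu}_d(p)\ge pR$. If $\psi$ is always a standard basis string, then $C^{\rm cl}_d(p)\ge pR$.

*Proof.* Take $0<R'<R$ and put $\theta=2^{-R'm}$ and $J=\lceil m\log d'\rceil$. We may assume $D_S\le2^J$. Fix the key.

For $0\le j\le J$, let $P_j(\psi)$ project onto the span of the $\psi_S$ with $D_S\le2^j$. Its rank is at most $\Gamma2^j$. Let $F_j$ be the span of all eigenvectors of $\mathbb EP_0,\dots,\mathbb EP_j$ with eigenvalue above $\theta$. Then $\dim F_j\le\Gamma2^{j+1}/\theta$. Let $F_{J+1}$ be the whole space, and let $\Pi_j$ project onto $F_{j+1}\ominus F_j$.

Let $T_j(\psi)$ be the spectral projector of $\Pi_jP_j(\psi)\Pi_j$ for eigenvalues at least $n^{-2}$, and put $T=\sum_jT_j$. This is a projector. Since $\mathbb ET_j\le n^2\Pi_j(\mathbb EP_j)\Pi_j\le n^2\theta\Pi_j$, we have
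$$\mathbb ET\le n^2\theta I.$$

Fix $S$ and put $j_0=\lceil\log D_S\rceil$. For $j\ge j_0$ we have $P_j\psi_S=\psi_S$, so $\|(\Pi_j-T_j)\psi_S\|^2\le n^{-2}$. Thus $T(\psi)$ rejects $\psi_S$ with probability at most $(J+1)n^{-2}$ plus the weight of $\psi_S$ in $F_{j_0}$. By Cauchy–Schwarz, the mean of that weight is at most
$$\big(\dim F_{j_0}\operatorname{Tr}\sigma_S^2\big)^{1/2}\le\big(4\Gamma D_S\operatorname{Tr}\sigma_S^2/\theta\big)^{1/2}.$$
This is $o(1)$ for keys satisfying the hypothesis.

Draw $M=\lfloor\theta^{-1}n^{-3}\rfloor$ independent codewords and decode with the square-root measurement of their tests $T$. By Fact 2.2, the error averaged over key and codebook is $o(1)$, uniformly in the message and in $S$.

We remove the shared randomness by Ahlswede's method [Ahl78]. Put $N=\lfloor n^{2/5}\rfloor$ and draw $N^3$ independent pairs of key and codebook. For a given message and pattern, Hoeffding's inequality shows that their average error exceeds its mean by $n^{-1/20}$ with probability $\exp(-\Omega(n^{1.1}))$. There are $2^{O(n)}$ messages and patterns, so some choice works for all of them.

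Alice picks one of the pairs, indexed by a uniform $(i_1,i_2,i_3)\in[N]^3$. Each register has three spare qubits, and she sets the $a$-th to $|1\rangle$ with probability $i_a/N$ and to $|0\rangle$ otherwise, independently. Whatever $S$ is, Bob recovers the index from the three frequencies, except with probability $6\exp(-m/2N^2)=o(1)$. ∎

### 3.3 A solution for large alphabets

**Theorem 3.3.** Let $0<p<1$ and $d\ge1/p$. Then
$$C^{\rm qu}_d(p)/p=\log d-\tfrac13\log\tfrac1p\pm O(1).$$
If also $\log d\ge\log^2\frac1p$, then
$$C^{\rm cl}_d(p)/p=\log d-\log\tfrac1p\pm O(1).$$
The implied constants are absolute.

The scheme confines each block of $k\approx1/p$ registers to a random subspace of dimension $b$. If one register per block survives, Bob loses $\log b$ bits per register through not knowing which one it is. If whole blocks survive, he loses about $\log(k/b^2)$ bits per register to redundancy. The two losses balance at $b=k^{1/3}$.

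*Proof of the lower bounds.* Put $b=\lceil p^{-1/3}\rceil$ and $k=b^3$. We may assume $d'\ge2b$, since otherwise both bounds are trivial.

> **Alice's random codeword**
> 1. Cut $[n]$ into blocks of length $k$, the last possibly shorter.
> 2. For each block, draw a Haar-random isometry $U:\mathbb C^b\to\mathbb C^{d'}$ and a uniform string $x\in[b]^k$.
> 3. Fill the block with $U|x_1\rangle,U|x_2\rangle,\dots$

The class of a pattern is its list of survivor counts, one for each block. There are at most $m$ blocks, so $\Gamma\le4^m$.

Consider a block with $r\ge1$ survivors. Its possible outputs span at most $\min\{b^r,\binom kr\}\le\min\{b,ek/r\}^r$ dimensions. Its mean output is $\sigma=\mathbb E(UU^\dagger/b)^{\otimes r}$. By Schur's lemma, $\sigma$ acts on $Q_\lambda\otimes P_\lambda$ as the scalar $b^{-r}q_\lambda(b)/q_\lambda(d')$, which vanishes unless $\lambda$ has at most $b$ rows. Fact 2.1 gives
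$$\operatorname{Tr}\sigma^2=b^{-2r}\sum_\lambda q_\lambda(b)^2\frac{f_\lambda}{q_\lambda(d')}\le\frac{r!}{b^{2r}(d'-b)^r}\binom{b^2+r-1}{r}\le\Big(\frac{1+r/b^2}{d'-b}\Big)^r.$$
For every $r$,
$$\min\{b,ek/r\}\,(1+r/b^2)\le b+ek/b^2\le4b.$$
Multiplying over blocks gives $\Gamma D_S\operatorname{Tr}\sigma_S^2\le(32b/d')^m$, and Lemma 3.2 applies.

For the classical bound, use a uniform string as in [DG01], with a single class. Then $D_S\le\binom nm\le(e/p)^m$ and $\operatorname{Tr}\sigma_S^2=d'^{-m}$. ∎

All our upper bounds use one family of attacks.

**Definition 3.4** [Sampling attack]. Fix integers $k\le1/(2p)$ and $\kappa$, independent of $n$. Let $m'$ be the least multiple of $\kappa$ with $m'\ge pn$, so that $km'\le n$ for large $n$. For $s$ dividing $k$, the *scale-$s$ attack* cuts the first $km'$ positions into segments of length $sm'$ and picks a segment uniformly. It keeps one uniformly random register from each of the $m'$ consecutive windows of length $s$ in that segment.

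Given a code, decompose its states into pure states, using basis strings in the classical case. We call these the codewords, and average over them with a uniform message. Let $\chi_s$ be the Holevo quantity of their outputs, averaged over the segment and divided by $m'$. Decomposing can only increase the Holevo quantity, so codes of rate $R$ and vanishing error satisfy
$$R/p\le\chi_s+o(1)\quad\text{for every }s\text{ dividing }k.\tag{1}$$

*Proof of the upper bounds.* Both capacities are at most $p\log d$, so assume $p\le1/8$. Take $k=\kappa=\lfloor1/(2p)\rfloor$, so that $4\le k\le d$. We call the windows of length $k$ blocks, and use the attacks at scales $1$ and $k$.

*Quantum codes.* Let $a$ be the average of $\frac1k\log f_\lambda$ over codewords, blocks, and the outcome $\lambda$ of the projective measurement given by Fact 2.1. Any state of a block has entropy at most $k+\mathbb E\log(f_\lambda q_\lambda(d))$, and $q_\lambda(d)\le f_\lambda(2d)^k/k!$. By subadditivity,
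$$\chi_1\le\log d-\log k+2a+4.\tag{2}$$

For the scale-$k$ attack, fix a codeword and permute each block independently and uniformly. Let $Y_j$ and $Y'_j$ be the first and second registers of block $j$. The output is $Y_1\cdots Y_{m'}$. Write $A$ for block $j$, and put $E=Y_{<j}$ and $E'=Y'_{<j}$.

By Schur's lemma, the state of $AEE'$ has the form $\bigoplus_\lambda\Pr(\lambda)\,\tau_\lambda\otimes I_{P_\lambda}/f_\lambda$, with $\tau_\lambda$ a state on $Q_\lambda EE'$. Let $\hat A=\bigoplus_\lambda Q_\lambda$ be the system that remains when the factors $P_\lambda$ are discarded. Then
$$H(A|E)=H(\hat A|E)+\mathbb E\log f_\lambda.$$
By symmetry $H(\hat A|E)=H(\hat A|E')$, so weak monotonicity gives $H(\hat A|E)\ge0$. Strong subadditivity and symmetry give $H(A|E)\le kH(Y_j|E)$. Hence $H(Y_j|Y_{<j})\ge\frac1k\mathbb E\log f_\lambda$, and the chain rule yields
$$\chi_k\le\log d-a.\tag{3}$$
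Adding (2) to twice (3) eliminates $a$. By (1), $R/p\le\log d-\frac13\log k+\frac43$.

*Classical codes.* Let $uk$ be the average number of distinct letters in a block. A block can be described by marking the first occurrences, naming their letters, and giving a pointer for every other position. Therefore
$$\chi_1\le1+u\log d+(1-u)\log k.$$
Every letter present in a block, except perhaps the most frequent, has a count $\nu\in[1,k/2]$. On this interval $\nu\log(k/\nu)\ge\log k$, by concavity. A random letter from a block with $t$ distinct letters thus has entropy at least $\frac{t-1}k\log k$, and
$$\chi_k\le\log d-u\log k+1.$$
Giving the first bound weight $\log k/\log d$ and the second the remaining weight eliminates $u$. We obtain $R/p\le\log d-\log k+1+\log^2k/\log d$. ∎

## 4 Multiple scales and very high deletion rates

When $1/p$ is much larger than $d$, synchronization consumes most of the rate, and the advantage becomes multiplicative.

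**Theorem 4.1.** Fix $\alpha>4$ and put $p=d^{-\alpha}$. As $d\to\infty$,
$$\frac1{\alpha+2}-o(1)\le\frac{C^{\rm qu}_d(p)}{p\log d}\le\frac1{\alpha-4}+o(1),$$
$$\frac1{2(\alpha+2)}-o(1)\le\frac{C^{\rm cl}_d(p)}{p\log d}\le\frac1{2\alpha}+o(1).$$

### 4.1 A scheme with random run lengths

As in [GL18], we use run lengths on many scales. A run of classical letters is useful when it is shorter than the gaps between survivors. A run of quantum states is also useful when it is longer, and this accounts for the factor of two.

*Proof of the lower bounds.* Put $L=\lfloor\log d'\rfloor$, and let $K$ be least with $2^K\ge L/p$. Thus $K=\alpha L+O(\log L)$. Cut $[n]$ into blocks of length $2^K$.

> **Key and random codeword**
> 1. For each block, draw $u$ uniformly from $\{-L,\dots,K+L\}$. Cut the block into runs of length $b=2^{\min\{u_+,K\}}$.
> 2. Give each position a uniform colour in $[L^2]$. Its *label* is the pair (run, colour). These two steps form the key.
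> 3. Draw an independent vector for each label, and put it at all positions with that label. The vector is Haar-random in the quantum scheme and a uniform basis vector in the classical one.

Given $S$, divide the survivors of each block into consecutive groups of $L$, the last possibly smaller. There are at most $2m/L+1$ groups. The class of $S$ records the survivor count of each block and the first and last position of each group. Hence $\Gamma=2^{O(m)}$, with a constant depending only on $\alpha$.

For a survivor $x$, let $g=g(x)\in[1,2^K]$ be the length of the interval spanned by its group, and let $b$ be the run length in its block. The class leaves at most $(g/b+2)L^2$ possibilities for the label of $x$, and its register has dimension $d'$. So we may take
$$\log D_S\le\sum_x\min\{L,\log^+(g/b)\}+O(m\log L).\tag{4}$$
Put $w(x)=\min\{1,g/b\}$. The groups inside a run span disjoint intervals, and at most two other groups meet that run. Thus
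$$\sum_{x\text{ in a given run}}w(x)\le3L.\tag{5}$$

*Quantum scheme.* A label carried by $N$ survivors contributes to $\sigma_S$ the maximally mixed state on a symmetric subspace. Its purity is $\binom{d'+N-1}N^{-1}\le\min\{1,N/d'\}^N$. If $N(x)$ is the number of survivors in the run of $x$, then
$$-\log\operatorname{Tr}\sigma_S^2\ge\sum_x(L-\log N(x))_+.$$
Now $\log N(x)\le\log^+(b/g)+\log(1+N(x)w(x))$. By (5) and Jensen's inequality, the last term averages to at most $\log(1+3L)$ over each run. Combining this with (4) gives
$$-\log(\Gamma D_S\operatorname{Tr}\sigma_S^2)\ge\sum_x\big(L-|\log(g/b)|\big)_+-O(m\log L).$$
Since $|\log(g/b)|\le|\log g-u|$, each summand has mean at least
$$\frac{L^2-O(L)}{K+2L+1}=\frac L{\alpha+2}-o(L).$$

*Classical scheme.* Here $-\log\operatorname{Tr}\sigma_S^2$ is at least $L$ times the number of labels present. Call $x$ *wide* if $g\ge b$. By (5), a wide survivor shares its label with another wide survivor with probability at most $3/L$. If $Z$ is the number of survivors that do so, then
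$$-\log(\Gamma D_S\operatorname{Tr}\sigma_S^2)\ge\sum_{x\text{ wide}}\big(L-\log(g/b)\big)_+-LZ-O(m\log L),$$
and $\mathbb E(LZ)\le3m$. Summing over $u\le\log g$ shows that each survivor contributes at least $L/(2(\alpha+2))-o(L)$ in expectation.

In both schemes, the blocks contribute independent random variables bounded independently of $n$, and at most $m$ blocks contribute. Chebyshev's inequality gives concentration uniformly in $S$, and Lemma 3.2 applies. ∎

### 4.2 Averaging over scales

The upper bound shows that information gained against one scale is lost against others. We need two lemmas. The first removes entanglement. It is a de Finetti-type statement, proved with the tomography estimator of [GKKT20].

**Lemma 4.2.** Let $\Phi$ output a uniformly random one of $d^4$ registers. There is a measure-and-prepare channel $\Psi$ with $\|\Phi-\Psi\|_\diamond\le\sqrt{2/d}$.

*Proof.* Measure each register with the POVM $d|\phi\rangle\langle\phi|\,\mathrm d\phi$, and let $\hat\rho$ be the average of the matrices $(d+1)|\phi_i\rangle\langle\phi_i|-I$. For every operator $X$,
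$$\int d\langle\phi|X|\phi\rangle\big((d+1)|\phi\rangle\langle\phi|-I\big)\,\mathrm d\phi=X.$$
So the linear map that measures and outputs $\hat\rho$ equals $\Phi$. Let $\Psi$ instead output a density operator nearest to $\hat\rho$ in trace norm. The diamond distance is at most the largest possible expected trace distance between these two outputs.

Given the earlier outcomes, the $i$-th matrix has as its mean a density operator $\rho_i$. The differences from these means are martingale differences, with mean squared Frobenius norm at most $2d^2$. Hence $\hat\rho$ has expected trace distance at most $\sqrt d\sqrt{2d^2/d^4}$ from the average of the $\rho_i$, which is a density operator. ∎

Fix an integer $h$, put $B=\lceil d^{1/h}\rceil$, and take $\kappa=B^{2h}$. A *level-$j$ window* is an aligned interval of length $B^j$. We treat both cases together, with the following parameters and with $\tau_0=1$.

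| Codewords | $\beta$ | $t$ | $\tau_r$ for $r\ge1$ |
|---|---|---|---|
| basis strings | $B$ | $h$ | $\beta^{r-1}$ |
| product vectors | $\sqrt B$ | $2h$ | $\beta^{r-1/2}$ |

For a codeword and a window $w$, let $\rho_w$ be the average of the single-register states in $w$. For $1\le r\le t$, let $E_{w,r}$ project onto its eigenvectors with eigenvalue at least $1/\tau_r$. Its rank is at most $\tau_r$. Let $\varphi(j,r)\in[0,1]$ be the average of $\operatorname{Tr}\rho_w(I-E_{w,r})$ over codewords and level-$j$ windows.

**Lemma 4.3.** Let the codewords be of either kind in the table, and let $d$ be large. Under the scale-$B^i$ attack, the mean output has entropy per register, averaged over segments, at most
$$\Big(1+\sum_{r=1}^t\varphi(i+r,r)\Big)\log\beta+O_h(1)+o_n(1).$$

*Proof.* Fix the segment. Each level-$(i+r)$ window in it contains $B^r$ samples. Write $E_{l,r}$ for $E_{w,r}$, where $w$ is the level-$(i+r)$ window of sample $l$. If sample $l$ is measured with $E_{l,r}$, we call the two outcomes a *hit* and a *miss* at $r$. Averaged over samples and segments, a miss at $r$ has probability $\varphi(i+r,r)$.

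*Basis strings.* Each $E_{w,r}$ is a set of at most $B^{r-1}$ letters. Listing all these sets costs $O(t\log d/B)=O_h(1)$ bits per sample. For each sample, give the first $r$ at which it hits and its index in that set, or give the letter itself if it never hits. This takes $\log(t+1)$ bits, plus at most $\log B$ bits per miss.

*Product vectors.* Given the codeword and the sampled positions, the output is a vector $v=\bigotimes_lv_l$. In this state, the observable $Z_r=\sum_l(I-E_{l,r})$ is a sum of independent bits. Let $z_r$ be its mean, put $z=\sum_rz_r$, and let $\Lambda_r$ project onto $Z_r\le z_r+m'^{2/3}$. Chebyshev's inequality and telescoping give $\|v-\Lambda_t\cdots\Lambda_1v\|=o_n(1)$.

The vector $\Lambda_t\cdots\Lambda_1v$ is a sum of terms
$$\bigotimes_lF_{l,t}\cdots F_{l,1}v_l,\qquad F_{l,r}\in\{E_{l,r},\,I-E_{l,r}\}.\tag{6}$$
Each term is indexed by a table of hits and misses with at most $z+tm'^{2/3}$ misses. We claim that a term with $\mu$ misses lies in a subspace that depends only on its table and has dimension at most $\beta^{\mu+m'}2^{O_h(m')}$.

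For a level-$(i+r)$ window $w$, write $E_{w,r}=A_wA_w^\dagger$, where $A_w$ has $\lfloor\tau_r\rfloor$ columns. For $r=0$, let $A_w$ be the single column $v_l$ sampled from $w$. For $r=t+1$, use the identity, noting that $d\le\tau_{t+1}$. For $0\le r<r'\le t+1$, put
$$X_{w,r'}=A_{w_{r'}}^\dagger(I-E_{w_{r'-1},r'-1})\cdots(I-E_{w_{r+1},r+1})A_w,$$
where $w_j$ is the level-$(i+j)$ window containing $w$.

If sample $l$ hits exactly at $r_1<\dots<r_s$, its factor in (6) is the product of these matrices along the chain $0,r_1,\dots,r_s,t+1$. So (6) is a vector-valued polynomial in their entries, and the table determines this polynomial. It is homogeneous in each $X_{w,r'}$, of degree equal to the number $N\le B^r$ of samples that use that matrix.

The matrix has at most $\tau_r\tau_{r'}\le\gamma B^r$ entries, where $\gamma=\beta^{r'-r-1}$ for $r\ge1$ and $\gamma=\beta^{r'}$ for $r=0$. The number of monomials of degree $N$ in these entries is at most
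$$(2\gamma B^r)^N/N!\le\gamma^Ne^{2B^r}.$$
Over all the matrices, the factors $\gamma^N$ multiply to $\beta^{\mu+m'}$, and the numbers $B^r$ sum to at most $(t+1)^2m'$. The vector (6) lies in the span of the coefficient vectors of the polynomial, which proves the claim.

There are $2^{tm'}$ tables. Hence $v$ is within $o_n(1)$ of a subspace that depends only on $\lceil z\rceil$ and has log-dimension at most $(z+m')\log\beta+O_h(m')+o(m')$. The variable $\lceil z\rceil$ has entropy $O(\log n)$. Conditioning on it and applying Fannes' inequality proves the lemma. ∎

*Proof of the upper bounds in Theorem 4.1.* In the classical case, let $J$ be largest with $B^J\le1/(2p)$. Take $k=B^J$ and use the scales $B^0,\dots,B^J$.

In the quantum case, let $J$ be largest with $d^4B^J\le1/(2p)$. Take $k=d^4B^J$ and use the scales $d^4B^i$. Each such attack is the scale-$B^i$ attack on cells of $d^4$ registers, followed by $\Phi$ on each chosen cell. Replace $\Phi$ by $\Psi$. By Fact 2.3, this changes each $\chi_s$ by a quantity that tends to zero with $d$. Applying $\Psi$ to all cells in advance turns every codeword into a mixture of product vectors, the same for all $i$. We may therefore treat cells as registers and assume product codewords.

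Given the codeword and the segment, the output at scale $B^i$ is $\bigotimes_w\rho_w$, over level-$i$ windows. Its average entropy per register is at least
$$\sum_{r=1}^t\varphi(i,r)\log\frac{\tau_r}{\tau_{r-1}}\ge\Big(\sum_{r=1}^t\varphi(i,r)-1\Big)\log\beta.$$
Subtract this from the bound of Lemma 4.3 and average (1) over $i$. The sums telescope, because $\sum_{i=0}^J\big(\varphi(i+r,r)-\varphi(i,r)\big)\le r$. We get
$$\frac Rp\le\Big(\frac{t(t+1)}{2(J+1)}+2\Big)\log\beta+O_h(1).$$
For large $d$, we have $J\ge\alpha h-2$ in the classical case and $J\ge(\alpha-4)h-2$ in the quantum case. Divide by $\log d$, let $d\to\infty$, and then let $h\to\infty$. The bounds become $1/(2\alpha)$ and $1/(\alpha-4)$. ∎

## 5 Qubit deletion channels

The preceding separations need large registers. We now take $d=2$ and let each register survive independently with probability $p$, so that the channel is a mixture of the maps $\mathcal N_S$. Let $C$ be the Shannon capacity of the binary deletion channel with this survival probability.

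**Theorem 5.1.** For every $p\in(0,1)$, classical messages can be sent through independent qubit deletions, with vanishing error, at a rate strictly greater than $C$.

We write each block of $\ell$ bits of an optimal classical input along its own axis of the Bloch sphere. Not knowing where a block ends costs Bob about $\frac12\log\ell$ bits at most. The axis has two degrees of freedom and conveys more than that, provided the output is not uniformly random.

For a binary process $X$, let $Y^{(\ell)}$ be the output obtained from its first $\ell$ bits $X^\ell$.

**Fact 5.2.** We have $C=\lim_\ell\frac1\ell\max I(X^\ell;Y^{(\ell)})$. This is also the supremum of $\lim_\ell\frac1\ell I(X^\ell;Y^{(\ell)})$ over stationary ergodic inputs [Dob67, KM13]. Moreover, $0<C<p$.

Positivity is from [MD06]. The bound $C<p$ holds near $p=1$ by [KMS10], and then for all $p$ because $C/p$ is nondecreasing in $p$ [RD12].

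For stationary inputs, $I(X^\ell;Y^{(\ell)})$ is subadditive in $\ell$, so the information rate is an infimum of continuous functions of the law. It is therefore upper semicontinuous. It is also affine, since revealing the component of a binary mixture gives at most one bit. So its maximum is attained at an extreme point: there is a stationary ergodic $X^*$ with
$$I(X^{*\ell};Y^{(\ell)})\ge\ell C\quad\text{for all }\ell.\tag{7}$$

The next lemma is known for small deletion probability [KM13]. We need it for all $p$.

**Lemma 5.3.** $X^*$ is not the uniform i.i.d. process.

*Proof.* Suppose it is, and put $g=p-C>0$. For uniform input we then have $H(Y^{(\ell)}|X^\ell)=g\ell+o(\ell)$.

Take $N$ large and $L=\lfloor\frac14\log N\rfloor$. Let $X$ consist of $\nu$ blocks of $N$ uniform bits. Form $X'$ by inserting $0^L$ at a uniformly random one of the $N+1$ places in each block. Let $Y'$ be the output of $X'$, and let $Y$ be the part of it that comes from $X$.

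Condition on the numbers $M$ of original bits and $K$ of inserted bits that survive in each block. The output of a block is then a uniform $M$-bit string with $0^K$ inserted at a uniform place. Its density relative to the uniform law is $2^K/(M+1)$ times the number of occurrences of $0^K$. Separating overlapping from disjoint pairs of occurrences bounds the second moment of this density by $1+2K2^K/(M+1)$. Since $\mathbb E\frac1{M+1}\le\frac1{pN}$, the mean relative entropy tends to zero as $N\to\infty$. Hence
$$H(Y')\ge\nu\big(p(N+L)-o(1)\big).\tag{8}$$

Let $P$ list the insertion places. Let $J_b$ count the bits of $Y$ that come from before the $b$-th place, with $J_0=0$. Then
$$H(Y'|X')\le H(Y|X)+\nu\log(L+1)+\sum_bH(J_b|X,P,Y,J_{b-1}).\tag{9}$$
We claim that each term of the sum with $b<\nu$ is $o(\log N)$. The last term is at most $\log(2N+1)$.

Put $\eta=C/4$, and fix $k_0$ with $H(Y^{(k_0)}|X^{k_0})<(g+\eta)k_0$. Let $w$ be the least multiple of $k_0$ above $\log^2N$, and let $x$ be the $w$ bits of $X$ after the $b$-th place. Cut $x$ into pieces of length $k_0$. By the law of large numbers, with probability $1-o(1)$ their list of outputs has conditional probability at least $2^{-(g+\eta)w}$ and total length at least $v=\lceil(p-\eta)w\rceil$. So there is a set $\mathcal B(x)$ of at most $2^{(g+\eta)w}$ strings which, with probability $1-o(1)$, contains the $v$ bits of $Y$ following position $J_b$.

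Condition on $P$ and the deletion pattern. If $|j-J_b|\ge w$, the $v$ bits following position $j$ are uniform and independent of $x$. They lie in $\mathcal B(x)$ with probability at most $2^{-Cw/2}$. Since $0\le J_b-J_{b-1}\le2N$, the first match at or after $J_{b-1}$ is within $w$ of $J_b$ with probability $1-o(1)$. The term is therefore at most $1+\log(2w+1)+o(\log N)$, as claimed.

By (8) and (9),
$$\liminf_{\nu\to\infty}\frac{I(X';Y')}\nu\ge C(N+L)+gL-o(\log N).$$
For large $N$ this exceeds $C(N+L)$, contradicting Fact 5.2. ∎

**Lemma 5.4.** Suppose that an ensemble on $\ell$ qubits has output Holevo quantity $\chi$. Let $H_\ell$ be the entropy of $\mathrm{Bin}(\ell,p)$. Then every rate below $(\chi-H_\ell)/\ell$ is achievable.

*Proof.* Write $\chi=S_0-S_1$, where $S_0$ is the entropy of the mean output and $S_1$ is the mean output entropy. Draw codewords consisting of $\nu$ independent blocks, and fix $\eta>0$.

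If Bob were told how many qubits survive in each block, he would hold a tensor product of block outputs. That state is a direct sum over lists of counts. His actual output is obtained by mapping each summand isometrically into the output space and adding the results.

Choose the typical subspaces to respect this direct sum. For a codeword $z$, the images of its conditionally typical subspace span a space $V_z$ of dimension at most $2^{\nu(S_1+\eta)}$. This space has expected weight $1-o(1)$ in the output of $z$.

Up to $o(1)$ in trace norm, the mean output is a sum over at most $2^{\nu(H_\ell+\eta)}$ typical lists of counts, each contributing an operator of norm at most $2^{-\nu(S_0-\eta)}$. So a subspace of dimension $D$ has weight at most $D2^{-\nu(S_0-H_\ell-2\eta)}+o(1)$ in it.

Draw $\lfloor2^{\nu(\chi-H_\ell-4\eta)}\rfloor$ codewords, with spaces $V_1,V_2,\dots$. Decode message $j$ by the projector onto $(V_1+\dots+V_j)\ominus(V_1+\dots+V_{j-1})$. Its error is at most the weight outside $V_j$ plus the weight in $V_1+\dots+V_{j-1}$. The latter space is independent of codeword $j$, so the expected error is $o(1)$. Discard the worst half of the messages. If the length is not a multiple of $\ell$, padding with $|0\rangle$ changes the dimension and norm bounds by at most a factor $\ell$. ∎

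*Proof of Theorem 5.1.* Write bits as $\pm1$, and let $Y^*$ be the sequence of survivors of $X^*$. It is stationary and ergodic, being obtained by inducing the product of an ergodic process with an i.i.d. process.

We first find a nonzero correlation of $Y^*$. For a stationary process $Z$ and $r\ge1$, put
$$G_Z(z)=\sum_{g_1,\dots,g_{r-1}\ge1}\mathbb E\big[Z_0Z_{g_1}Z_{g_1+g_2}\cdots Z_{g_1+\dots+g_{r-1}}\big]\prod_iz_i^{g_i-1},\qquad|z_i|<1.$$
The $j$-th survivor after a given one is at distance $g$ with probability $\binom{g-1}{j-1}p^j(1-p)^{g-j}$. The binomial theorem therefore gives
$$G_{Y^*}(z)=p^{r-1}G_{X^*}(1-p+pz_1,\dots,1-p+pz_{r-1}).$$
By Lemma 5.3, $G_{X^*}$ is nonzero for some $r$. By analyticity, so is $G_{Y^*}$. Thus $c=\mathbb E\prod_{i\in F}Y_i^*\ne0$ for some set $F$ of $r$ positive integers.

> **Alice's ensemble on $\ell$ qubits**
> 1. Draw $(s_1,s_2)$ uniformly from the grid of spacing $\ell^{-2/5}$ in $[0,1]^2$.
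> 2. Let $u$ be the unit vector parallel to $(s_1^{1/r},s_2^{1/r},1)$.
> 3. Draw $X^{*\ell}$ independently, and prepare qubit $i$ with Bloch vector $X_i^*u$.

Given $u$, this is the classical channel in a rotated basis. Writing $\mathsf B$ for the output system, (7) gives
$$\chi=I(X^{*\ell};\mathsf B|u)+I(u;\mathsf B)\ge\ell C+I(u;\mathsf B).$$

To bound the last term, put $v=\lfloor p\ell/2\rfloor$. At least $v+\max F$ qubits arrive with probability $1-o(1)$. Measure each in an independent, uniformly chosen Pauli basis. Let $\xi_{i,a}$ be three times the outcome if qubit $i$ was measured in basis $a$, and zero otherwise. Put
$$A_a=\frac1v\sum_{j=1}^v\prod_{i\in F}\xi_{j+i,a},\qquad\hat c=\frac1v\sum_{j=1}^v\prod_{i\in F}Y^*_{j+i}.$$
Given $u$ and $Y^*$, the variable $A_a$ has mean $\hat c\,u_a^r$ and variance $O(1/\ell)$. The ergodic theorem gives $\hat c\to c\neq0$ in probability, and $u_3\ge1/\sqrt3$. Hence, with probability $1-o(1)$,
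$$A_a/A_3=s_a+O(\ell^{-9/20})\qquad(a=1,2).$$
This identifies the grid point, and Fano's inequality gives $I(u;\mathsf B)\ge(\frac45-o(1))\log\ell$.

Finally, $H_\ell\le\frac12\log\ell+O(1)$. So $\chi-H_\ell>\ell C$ for large $\ell$, and Lemma 5.4 completes the proof. ∎

## 6 Conclusion

We have shown that synchronization over a quantum deletion channel is not a classical problem, even when the message is classical. For worst-case patterns, we determined the advantage in two large-alphabet regimes. In both, product states match the upper bounds for entangled inputs to the stated order. For independent deletions, the advantage is strict already for qubits.

Our codes are not efficient, and Theorem 5.1 gives no explicit value for the gap. It would be interesting to quantify that gap, and to decide whether qubits also beat bits against worst-case patterns. The full model of [LTY19] allows insertions prepared from the deleted registers, which our schemes do not address.

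## References

- [Ahl78] R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete* 44, 1978.
- [BDS97] C. Bennett, D. DiVincenzo, J. Smolin. Capacities of quantum erasure channels. arXiv:quant-ph/9701015.
- [DG01] S. Diggavi, M. Grossglauser. On transmission over deletion channels. *Allerton*, 2001.
- [DGH+26] A. Diebra, D. González-Lociga, M. Hillery, J. Calsamiglia, E. Bagan. Quantum-enhanced zero-error communication and storage under positional uncertainty. arXiv:2605.28945.
- [Dob67] R. Dobrushin. Shannon's theorems for channels with synchronization errors. *Problems Inform. Transmission* 3, 1967.
- [EAB26] D. Elimelech, V. Albert, A. Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995.
- [GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 2020.
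- [GL18] V. Guruswami, R. Li. Coding against deletions in oblivious and online models. arXiv:1612.06335.
- [Har05] A. Harrow. Applications of coherent classical communication and the Schur transform to quantum information theory. arXiv:quant-ph/0512255.
- [HN03] M. Hayashi, H. Nagaoka. General formulas for capacity of classical-quantum channels. *IEEE Trans. Inf. Theory* 49, 2003.
- [HS17] B. Haeupler, A. Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. arXiv:1704.00807.
- [KM13] Y. Kanoria, A. Montanari. Optimal coding for the binary deletion channel with small deletion probability. *IEEE Trans. Inf. Theory* 59, 2013.
- [KMS10] A. Kalai, M. Mitzenmacher, M. Sudan. Tight asymptotic bounds for the deletion channel with small deletion probabilities. *ISIT*, 2010.
- [LS09] D. Leung, G. Smith. Continuity of quantum channel capacities. *Commun. Math. Phys.* 292, 2009.
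- [LTY19] J. Leahy, D. Touchette, P. Yao. Quantum insertion-deletion channels. arXiv:1901.00984.
- [Mac95] I. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.
- [MD06] M. Mitzenmacher, E. Drinea. A simple lower bound for the capacity of the deletion channel. *IEEE Trans. Inf. Theory* 52, 2006.
- [NSN26] K. Nakamura, K. Sato, T. Nozaki. Insertion correcting capability for quantum deletion-correcting codes. arXiv:2602.20635.
- [Ouy21] Y. Ouyang. Permutation-invariant quantum coding for quantum deletion channels. arXiv:2102.02494.
- [Pap26] D. Papailiopoulos. Binary deletion channel capacity to within one hundredth of a bit. arXiv:2609.19412.
- [RD12] M. Rahmati, T. Duman. A note on the deletion channel capacity. arXiv:1211.2497.
- [vKK04] J. von Korff, J. Kempe. Quantum color-coding is better. arXiv:quant-ph/0405086.
- [Wil13] M. Wilde. *Quantum Information Theory*. Cambridge, 2013.
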